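# THE TRADE-OFF BETWEEN STAGES AND REPLICATIONS IN CONVEX STOCHASTIC ROOT FINDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We seek a point at which an increasing convex function on $[0,m]$, with slope at most $c$, is within $\delta$ of zero. Replications carry normal noise of known variance $\sigma^2$ and are collected in $r$ sequential stages. Put $K=cm/\delta$. At any fixed confidence level of at least $3/4$, and for $\delta\le\min\{cm/16,\ \sigma^2/(cm)\}$, we prove that the minimax number of replications has order $(\sigma/\delta)^2\big(K^{2/(3^r-1)}+\ln\ln K\big)$, uniformly in $r$. To come within a polylogarithmic factor of the fully sequential cost, $(1+o(1))\log_3\ln K$ stages are therefore necessary and sufficient. Without convexity, $\Omega(\ln K/\ln\ln K)$ stages are needed on the same budget.

## 1 INTRODUCTION

Write $\mathcal H$ for the class of nondecreasing convex functions $h:[0,m]\to\mathbb R$ that are $c$-Lipschitz and satisfy $h(0)<0<h(m)$. Following Ehrlichman and Henderson (2007), call $x$ a *$\delta$-root* if $|h(x)|<\delta$, and put $K=cm/\delta$. Motivated by American option pricing, those authors gave a procedure that returns a $\delta$-root with probability at least $1-\alpha$. It computes at most $\log_{2.73}K+O(1)$ confidence intervals, one after another, where bisection needs about $\log_2K$. For normal noise and fixed $\alpha$, this is a guarantee of $O(\ln K)$ sequential stages and $O((\sigma/\delta)^2\ln K\ln\ln K)$ replications.

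We ask how far these two costs can be reduced together. A *replication* at $x$ returns $h(x)$ plus an independent $N(0,\sigma^2)$ error, with $\sigma$ known. An *$r$-stage procedure* chooses the number and locations of the replications in each stage from the results of earlier stages, and it may be randomized. Let $N_r$ be the least $n$ for which some $r$-stage procedure never uses more than $n$ replications and returns a $\delta$-root with probability at least $1-\alpha$ for every $h\in\mathcal H$.

Define
$$s=\frac{\sigma^2}{\delta^2}\ln\frac1\alpha,\qquad A_j=\frac{3^j-1}{2},\qquad F_r=\max_{0\le j\le r}\big(Ks^{A_j}\big)^{1/(r-j+A_j)} .$$
We fix an integer $q\ge1$ and assume throughout that
$$K\ge16,\qquad \sigma\ge\delta,\qquad 0<\alpha\le\tfrac14,\qquad\text{and either } r\le q\text{ or }K\le s^q. \tag{1}$$
The letter $C$ denotes constants that depend only on $q$ and may change from line to line. Our main result (Theorems 5 and 11) is
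$$C^{-1}\Big(F_r+\frac{\sigma^2}{\delta^2}\ln\ln K\Big)\ \le\ N_r\ \le\ C\big(F_r+s\ln\ln K\big). \tag{2}$$
The two sides have the same order whenever $\alpha$ is fixed or $r$ is fixed.

For given $c$, $m$ and $\sigma$, every small tolerance satisfies $\delta\le\sigma^2/(cm)$. Then $K\le s$, the maximum defining $F_r$ occurs at $j=r$, and for fixed $\alpha$ the result reads
$$N_r\asymp\frac{\sigma^2}{\delta^2}\Big(K^{2/(3^r-1)}+\ln\ln K\Big)\qquad\text{uniformly in }r\ge1. \tag{3}$$
In this regime the guarantee of Ehrlichman and Henderson can be improved by a factor of order $\ln K$ in replications and, simultaneously, from order $\ln K$ to about $\log_3\ln K$ in stages. Neither improvement can be carried further. The second is due to convexity: for functions that are only monotone and Lipschitz, the same budget requires $\Omega(\ln K/\ln\ln K)$ stages (Proposition 6).

The closest earlier work is that of Cheshire, Ménard, and Carpentier (2020) on thresholding bandits. With $K$ arms and $T$ fully sequential samples, they obtain the minimax error $\sqrt{\log K/T}$ for monotone means and $\sqrt{\log\log K/T}$ for concave means. The $\ln\ln K$ term in (3) is the counterpart of their second rate. The idea of a noisy binary search over geometrically spaced distances also appears in their work. They do not restrict the number of stages.

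Exponents that converge geometrically with the number of stages have also been seen before. Tang et al. (2013) and Mallik, Banerjee, and Michailidis (2014) show that two rounds of isotonic regression locate a root at a rate close to $n^{-4/9}$, which corresponds to $r=2$ in (3). Theirs are limit theorems for a fixed function with a positive derivative at the root. Under further smoothness, two stages attain $n^{-1/2}$ (Tang, Banerjee, and Michailidis 2011). Duchi, Ruan, and Yun (2018) obtain geometrically converging exponents, up to subpolynomial factors, for convex *minimization* in batches. For minimax root finding with exact evaluations, see Gross and Johnson (1959) and Wang, Chen, and Xia (2027).

Our contribution is the trade-off itself, up to constant factors, with no smoothness and no lower bound on the slope. The unknown slope is the main obstacle. There are about $\log_2K$ possible orders of magnitude for it. We can afford neither to treat each of them at full cost nor, when $r$ is small, to give up even one stage to choosing among them. The two terms in (3) add, rather than multiply, because the choice can be made while the root is being located.

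Section 2 presents a simple family of hard functions, and Section 3 proves the lower bounds. Section 4 describes one stage of our procedure. Section 5 adds the search over slopes and proves the upper bound, and Section 6 draws the consequences for the number of stages.

## 2 AN EXAMPLE

Replacing $h$ by $x\mapsto h(\delta x/c)/\delta$ and $\sigma$ by $\sigma/\delta$, we assume in Sections 2–5 that $\delta=c=1$ and $m=K$. Thus $\sigma\ge1$ and $s=\sigma^2\ln(1/\alpha)>1$. Write $P_f$ for the law of a given procedure when the mean function is $f$, and set $\psi(p)=\sqrt{\ln(1/p)}$. We need a standard change of measure in the following form.

**Lemma 1.** *Suppose $f$ and $g$ agree outside a set $W$ and $|f-g|\le u$. Let $E$ be an event determined by the procedure's randomization and the first $d$ stages. Suppose that, on $E$, at most $k$ replications of those stages fall in $W$. Then*
$$\psi(P_g(E))\le\psi(P_f(E))+\frac u\sigma\sqrt{k/2}.$$

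*Proof.* Let $\varepsilon=u\sqrt{k/2}/\sigma$. Over the first $d$ stages, $dP_f/dP_g=e^{Z-V/2}$, where $V=\sigma^{-2}\sum_i(f-g)^2(x_i)$ and $e^{\lambda Z-\lambda^2V/2}$ has $P_g$-mean one for every $\lambda$. On $E$ we have $V\le2\varepsilon^2$. For $\lambda>1$, Hölder's inequality therefore gives
$$P_f(E)\le P_g(E)^{1-1/\lambda}e^{(\lambda-1)\varepsilon^2}.$$
Let $b=\psi(P_g(E))$. The claim is immediate unless $0<\varepsilon<b<\infty$. In that case $\lambda=b/\varepsilon$ gives $\psi(P_f(E))^2\ge(b-\varepsilon)^2$. ∎

Let $M=\lfloor\log_3K\rfloor\ge2$, and consider
$$h_k(x)=\max\{-1,\ 2-3^{-k}(K-x)\},\qquad k=0,\dots,M-1.$$
These are versions of the function $h_{\rm bad}$ of Ehrlichman and Henderson with different slopes. They belong to $\mathcal H$ and differ from one another by at most $3$. Their sets of $\delta$-roots, $\{x:3^k<K-x<3^{k+1}\}$, are disjoint.

**Proposition 2.** *For every $r$, we have $N_r\ge s/18$ and $N_r\ge C^{-1}\sigma^2\ln\ln K$.*

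*Proof.* Take a valid procedure with $n$ replications, and let $E$ be the event that it returns a $\delta$-root of $h_0$. Then $P_{h_0}(E)\ge3/4$ and $P_{h_1}(E)\le\alpha$. Since $\psi(3/4)\le\psi(\alpha)/2$, Lemma 1 gives $3\sqrt{n/2}/\sigma\ge\psi(\alpha)/2$. This is the first bound.

The Kullback–Leibler divergences among the laws $P_{h_k}$ are at most $9n/(2\sigma^2)$. Fano's inequality gives $9n/(2\sigma^2)\ge\frac34\ln M-\ln2$. Together with the first bound, this proves the second. ∎

The example shows the cost of not knowing the slope. The cost of having few stages has a different source, which we first describe heuristically. Suppose the root is confined to a window of width $y$ on which the slope is about one. To reduce the width to $y'$ in one stage, we must examine $y/y'$ cells. Each needs about $s/y'^2$ replications, and at least one. A budget of $n$ therefore permits
$$y\approx\min\{(n/s)\,y'^3,\ n\,y'\}.$$
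Iterating this relation $r$ times from $y'=1$, and requiring the result to reach $K$, leads to $n\approx F_r$. The following sections prove both directions.

## 3 LOWER BOUNDS

### 3.1 Nested Families

Trees of functions that differ on shrinking windows go back to Nemirovski and Yudin (1983), and Duchi, Ruan, and Yun (2018) use them for batches. We need a version whose losses do not accumulate with $r$.

A *nested family* with branching numbers $M_1,\dots,M_r$ and amplitudes $u_1,\dots,u_r$ is a rooted tree of depth $r+1$. Each node $\nu$ carries an open interval $W_\nu$, its *window*, and a function $h_\nu$. With $M_{r+1}=2$, we require the following.

1. A node at depth $d-1$ has $M_d$ children, whose windows are disjoint subsets of its own.
2. If $\nu$ has depth $d\in\{1,\dots,r\}$, the function of each child agrees with $h_\nu$ outside $W_\nu$ and differs from it by at most $u_d$.
3. If $\nu$ is a leaf, every $\delta$-root of $h_\nu$ lies in $W_\nu$.

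**Lemma 3.** *Let $p_1,\dots,p_r>0$ have sum at most $1/10$, and put $n_d=\lfloor n/(p_dM_d)\rfloor$. If*
$$\sum_{d=1}^r u_d\sqrt{n_d}\le\frac{\sqrt s}{4}, \tag{4}$$
*then every $r$-stage procedure with at most $n$ replications fails with probability greater than $\alpha$ on some leaf.*

*Proof.* Let $Z_d(\nu)$ count the replications placed in $W_\nu$ during stages $1,\dots,d$. This count is determined by the randomization and the first $d-1$ stages. Write $P_\nu$ for $P_{h_\nu}$. We choose a path $\nu_0,\nu_1,\dots$ from the root and events $E_0\supseteq E_1\supseteq\cdots$, where $E_0$ is the sure event.

Let $d\le r$. On every sample path, at most $p_dM_d$ children $\nu$ of $\nu_{d-1}$ have $Z_d(\nu)>n_d$. By averaging, there is a child $\nu_d$ for which $E_d=E_{d-1}\cap\{Z_d(\nu_d)\le n_d\}$ satisfies
$$P_{\nu_{d-1}}(E_d)\ge(1-p_d)P_{\nu_{d-1}}(E_{d-1}).$$
Likewise, $\nu_r$ has a child $\nu_{r+1}$ for which $E_{r+1}=E_r\cap\{\text{the output is not in }W_{\nu_{r+1}}\}$ satisfies $P_{\nu_r}(E_{r+1})\ge\frac12P_{\nu_r}(E_r)$.

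The probability of $E_1$ does not depend on the function. For $1\le d\le r$, the event $E_{d+1}$ is determined by the randomization and the first $d$ stages, and it implies $Z_d(\nu_d)\le n_d$. Lemma 1 gives
$$\psi(P_{\nu_{d+1}}(E_{d+1}))\le\psi(P_{\nu_d}(E_{d+1}))+u_d\sqrt{n_d/2}/\sigma .$$

Chain these inequalities, using $(\sqrt a+b)^2+a'\le(\sqrt{a+a'}+b)^2$ for $a,a',b\ge0$ and $\prod(1-p_d)\ge0.9$. The result is
$$\psi(P_{\nu_{r+1}}(E_{r+1}))\le\sqrt{\ln(2/0.9)}+\frac{\psi(\alpha)}{4\sqrt2}\le(0.76+0.18)\,\psi(\alpha).$$
Hence $P_{\nu_{r+1}}(E_{r+1})>\alpha$, and the procedure fails on this event. ∎

### 3.2 Families With and Without Convexity

**Lemma 4.** *Given positive integers $M_1,\dots,M_r$, let $M_{r+1}=u_{r+1}=2$ and $u_{d-1}=8M_du_d$ for $d=r+1,\dots,1$. If $2u_0\le K$, there is a nested family in $\mathcal H$ with these branching numbers and amplitudes.*

*Proof.* We construct $g_\nu=h_\nu+1$. A node at depth $d$, with window $(a,b)$ of width $w$, will have these properties: $g_\nu$ is convex, vanishes on $[0,a]$, rises linearly to $u_d$ on $[a,b]$, and has slope at least $2u_d/w$ to the right of $b$. At the root, take the window $(0,K)$ and the function $u_0x/K$.

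To form the children, cut the left half of $(a,b)$ into $M_{d+1}$ windows $(a',b')$ of width $w'=w/(2M_{d+1})$. The child vanishes on $[0,a']$ and interpolates linearly through $(a',0)$, $(b',u_{d+1})$ and $(b,u_d)$. To the right of $b$ it agrees with its parent. Its slope on $(b',b)$ satisfies
$$\frac{2u_{d+1}}{w'}=\frac{u_d}{2w}\ \le\ \frac{u_d-u_{d+1}}{b-b'}\ \le\ \frac{2u_d}{w},$$
so the child has the required properties.

All slopes are at most $2u_0/K\le1$. Also $h_\nu(0)=-1$ and $h_\nu(K)=u_0-1>0$, so $h_\nu\in\mathcal H$. On $(a,b)$, parent and child both take values in $[0,u_d]$. At a leaf, $h_\nu=-1$ to the left of the window and $h_\nu\ge1$ to its right. ∎

**Theorem 5.** *Under (1), $N_r\ge C^{-1}\big(F_r+(\sigma/\delta)^2\ln\ln K\big)$.*

*Proof.* Let $n=N_r$. By Proposition 2, it suffices to bound each term in the maximum defining $F_r$ by $Cn$. Fix $j$ and put $i=r-j$. If $i>q$, then $K\le s^q\le s^i$, and the term is at most $s\le18n$.

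Now assume $i\le q$, and let $V=18n/s\ge1$. Define the amplitudes as in Lemma 4, working downward from $d=r$ with the following choices.

* For $d>i$, put $t=r+1-d$, $p_d=2^{-t}/20$ and $M_d=\lceil18\cdot8^tVu_d^2\rceil$. Then $u_d\sqrt{n_d}\le2^{-t}\sqrt s/4$.
* For $d\le i$, put $p_d=1/(20q)$ and $M_d=21qn$. Then $n_d=0$.

Condition (4) holds. Since a valid procedure with $n$ replications exists, Lemmas 3 and 4 force $K<2u_0$.

We have $u_r=32$, and $u_{d-1}\le152\cdot8^tVu_d^3$ for $d>i$. Hence
$$\ln u_i\le3^j\ln32+\sum_{t=1}^j3^{j-t}\big(\ln(152V)+t\ln8\big)\le A_j\ln V+C3^j .$$
Also $u_0=(168qn)^iu_i$. Because $3^j=2A_j+1$ and $i+A_j\ge1$, it follows that $K\le(Cn)^{i+A_j}s^{-A_j}$. This is the required bound. ∎

Without convexity, the amplitudes need not grow toward the root of the tree. Let $N_r^{\rm mon}$ be defined like $N_r$, with convexity omitted from the definition of $\mathcal H$.

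**Proposition 6.** *$N_r^{\rm mon}\ge sK^{1/r}/(Cr^3)$.*

*Proof.* Let $n=N_r^{\rm mon}\ge s/18$. For $d\le r$ take $M_d=M=\lceil640r^3n/s\rceil$, $p_d=1/(10r)$ and $u_d=2$. Then (4) holds.

Starting from $(0,K)$, divide each window equally among the children. Let $h_\nu$ rise linearly from $-1$ to $1$ across $W_\nu$ and be constant on either side. If $K\ge4M^r$, the leaves are $1$-Lipschitz, and Lemma 3 gives a contradiction. Thus $K<4M^r$, where $M\le Cr^3n/s$. ∎

In particular, a budget of $s(\ln K)^{O(1)}$ requires $r=\Omega(\ln K/\ln\ln K)$ for monotone functions.

## 4 NARROWING THE SEARCH IN ONE STAGE

Extend $h$ by $h(x)=h(0)$ for $x<0$ and $h(x)=h(K)+x-K$ for $x>K$. The extension is convex, nondecreasing and $1$-Lipschitz. Its replications can be generated from replications at $0$ and $K$, and projecting one of its $\delta$-roots onto $[0,K]$ gives a $\delta$-root. We may therefore work on $\mathbb R$. Let $x^*$ be the unique root.

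To *estimate $h(x)$ within $\varepsilon$ at level $\beta$* means to average $\lceil2\sigma^2\varepsilon^{-2}\ln(2/\beta)\rceil$ fresh replications at $x$. The estimate is *accurate* if its error is less than $\varepsilon$, which has probability at least $1-\beta$.

A *scale* is an integer $k\ge0$, representing the guess that the slope near $x^*$ is about $2^{-k}$. Let $\kappa$ be the least scale with $h(x^*+2^\kappa)\ge1$. Then $\kappa\le\lceil\log_2(K+1)\rceil$. Moreover $h(x^*+2^{\kappa-1})<1$, by minimality if $\kappa>0$ and by the Lipschitz bound if $\kappa=0$. Convexity gives
$$h(x^*+\theta2^k)\ge\theta\qquad(k\ge\kappa,\ \theta\ge1), \tag{5}$$
$$h(x^*-d)\ge-d\,2^{1-\kappa}\qquad(d\ge0). \tag{6}$$

Call $k$ *wide* if $k\ge\kappa$, *fine* if $h(x^*-2^{k-2})>-1$, and *good* if it is both. Every scale below a fine scale is fine. By (6), $\kappa$ is good.

A *state* consists of a set $\Lambda$ of consecutive scales and a window $J_k=[a_k,b_k]$ for each $k\in\Lambda$. It is *sound* if $\Lambda$ contains a good scale and $x^*\in J_k$ for every wide $k\in\Lambda$. Its *size* and *mass* are
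$$S=|\Lambda|,\qquad\mu=\sum_{k\in\Lambda}2^{-k}|J_k| .$$

Inside a window we use the cumulative-sum form of inverse isotonic regression. To *scan* $[a,b]$ at density $\rho$, take one replication $Y_i$ at each point $x_i=a+i/\rho$, $1\le i\le\lceil\rho(b-a)\rceil$. For $\theta>0$, let $z(\theta)=a+\hat\jmath/\rho$, where $\hat\jmath\ge0$ minimizes $\sum_{i\le j}(Y_i-\theta)$ over $j$.

**Lemma 7.** *Suppose $h(a)\le3\theta/2$, $h(b)\ge0$ and $\rho\Delta\ge2$. With probability at least $1-2\exp(-\rho\Delta\theta^2/(8\sigma^2))$,*
$$x^*-\Delta\le z(\theta)\le h^{-1}(3\theta/2)+\Delta .$$

*Proof.* For independent errors $\xi_i$, the maximal inequality for nonnegative supermartingales gives
$$P(\xi_1+\dots+\xi_l\ge l\tau\text{ for some }l\ge L)\le e^{-L\tau^2/(2\sigma^2)}. \tag{7}$$

Suppose the upper inequality fails. Let $j^+\ge0$ be the last index with $x_{j^+}\le h^{-1}(3\theta/2)$, where $x_0=a$. Then $\hat\jmath-j^+>\rho\Delta$ and $\sum_{j^+<i\le\hat\jmath}(Y_i-\theta)\le0$, although each summand has mean at least $\theta/2$. Apply (7) to the negated errors after $j^+$, with $\tau=\theta/2$ and $L=\rho\Delta$.

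Suppose the lower inequality fails. Let $j^-$ be the last index with $x_{j^-}\le x^*$. Since $b\ge x^*$, we have $j^--\hat\jmath>\rho\Delta-1\ge\rho\Delta/2$. Also $\sum_{\hat\jmath<i\le j^-}(Y_i-\theta)\ge0$, although each summand has mean at most $-\theta$. Apply (7) backward from $j^-$, with $\tau=\theta$ and $L=\rho\Delta/2$. ∎

A *narrowing step* with target $y\ge1$ and level $\gamma\le1/4$ uses
$$\eta=\max\{1,y/S\},\qquad B=256\ln(4/\gamma),\qquad\rho_k=2^{-k}\Big(\frac{B\sigma^2}{y^3}+\frac{16}{y}\Big),$$
and proceeds as follows.

1. In a single stage, for each $k\in\Lambda$, scan $[a_k,\,b_k+\eta2^k]$ at density $\rho_k$. In the same stage, estimate $h$ at both ends of this interval within $\eta/4$ at level $\gamma/(4S)$.
2. Say that $k$ *passes* if its left estimate is at most $\eta/2$ and its right estimate is at least $\eta/2$. Let $\ell$ be the least scale that passes, and discard all smaller scales. If none passes, stop and return $0$.
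3. Compute $z(\cdot)$ from the scan at scale $\ell$. For each remaining $k$, put $\theta_k=\max\{\eta,\ y2^{-(k-\ell)/4}\}$ and replace $J_k$ by
$$\big[z(\theta_k)-3\theta_k2^k,\ \ z(\theta_k)+\theta_k2^k\big].$$

In step 3, all coarser scales borrow the dense scan at scale $\ell$. This makes the new mass of order $y+S$ rather than $yS$.

**Proposition 8.** *A narrowing step uses at most*
$$C\left[(\mu+S+y)\Big(\frac{\sigma^2\ln(1/\gamma)}{y^3}+\frac1y\Big)+\frac{\sigma^2S^4\ln(1/\gamma)}{y^2}+S\right] \tag{8}$$
*replications. The new windows satisfy $|J_k|\le4y2^k$, and the new mass is at most $C(y+S)$. If the old state is sound, each of the following holds with probability at least $1-\gamma$.*

*(a) The new state is sound, and no wide scale has been discarded.*

*(b) In the case $y=1$, the point $z(1/2)-2^{\ell-3}$ is a $\delta$-root.*

*Proof.* The scans use at most $S+(\mu+S\eta)(B\sigma^2/y^3+16/y)$ replications, and $S\eta\le S+y$. The estimates use $2S\lceil32\sigma^2\eta^{-2}\ln(8S/\gamma)\rceil$, and $\eta\ge y/S$. This gives (8). The bounds on the new windows follow from $\theta_k\le y$ and $\sum_k\theta_k\le7y+S\eta$.

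Let the old state be sound. With probability at least $1-\gamma/2$, all endpoint estimates are accurate. Condition on such values of the estimates. This fixes $\ell$ and leaves the law of the scans unchanged. By (5), every wide scale in $\Lambda$ passes. Hence $\ell$ exists, no wide scale is discarded, and $\ell$ is fine because it does not exceed a good scale. Since $\ell$ passes, $h$ is less than $3\eta/4$ at the left end of its scanned interval and positive at the right end.

For (a), apply Lemma 7 for each wide $k\in\Lambda$, with $\theta=\theta_k$ and $\Delta=\theta_k2^k$. We have $\rho_\ell\Delta\ge16$ and $\rho_\ell\Delta\theta_k^2/\sigma^2\ge B2^{(k-\ell)/4}$. By (5), the conclusion of the lemma implies
$$x^*-\theta_k2^k\le z(\theta_k)\le x^*+\tfrac52\theta_k2^k,$$
so $x^*$ lies in the new $J_k$. Since $2^{i/4}\ge1+i/6$, the failure probabilities sum to at most
$$\sum_{i\ge0}2\exp(-B2^{i/4}/8)\le4e^{-B/8}\le\gamma/2 .$$

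For (b), we have $\eta=1$. Apply Lemma 7 with $\theta=1/2$ and $\Delta=2^{\ell-3}$, noting that $\rho_\ell\Delta\ge2$. Except with probability $2e^{-B/256}=\gamma/2$, the stated point lies in $[x^*-2^{\ell-2},\,h^{-1}(3/4)]$. Because $\ell$ is fine, this interval consists of $\delta$-roots. ∎

## 5 A MATCHING UPPER BOUND

Narrowing alone may keep about $\log_2K$ scales alive until the last stage. When $r$ is large, the middle term of (8) is then too costly. We therefore run a second search, in the same stages, to remove scales.

### 5.1 Discarding Scales

We use weighted-median search (Burnashev and Zigangirov 1974; Karp and Kleinberg 2007). Like Cheshire, Ménard, and Carpentier (2020), we return a median of visited positions. We include a proof because some answers in our application are arbitrary.

**Lemma 9.** *Let $1\le i_0\le i_1\le M$, with $i_0$ and $i_1$ unknown. A query at $i\in\{1,\dots,M\}$ is answered "up" or "down". An answer is wrong if it is "down" with $i<i_0$, or "up" with $i>i_1$. There is a strategy using $Q=2\lceil4(\ln M+T+1)\rceil+1$ queries that returns an index in $[i_0-1,i_1+1]$ whenever at most $T$ answers are wrong.*

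*Proof.* Give every index weight one. At each step query a weighted median $i$, so that each of the sets $\{\le i\}$ and $\{\ge i\}$ carries at least half the weight. After "up", halve the weights in the first set. After "down", halve those in the second. Return the median of the $Q$ queried indices.

Call a query *low* if $i\le i_0-2$, which requires $i_0\ge3$. Let $\Phi$ be the weight of $\{\le i_0-2\}$ divided by the weight of $i_0-1$. Initially $\Phi<M$. A wrong answer at most doubles $\Phi$, and no other answer increases it. Just before a low query, $\Phi\ge1$. If that query is answered correctly, $\Phi$ is multiplied by at most $3/4$.

The number of low queries is therefore at most
$$T+1+\log_{4/3}(M2^T)<Q/2 .$$
By symmetry, fewer than $Q/2$ queries have $i\ge i_1+2$. ∎

**Proposition 10.** *Let $y\ge1$, $D=\lceil\log_2(24y)\rceil$, and let $T\ge2$ be an integer. Consider a state with $|J_k|\le4y2^k$ for all $k$ and $|\Lambda|\le C_03^TD$. There is a search, using $\lfloor T/2\rfloor$ stages and at most $C_1sT$ replications, that returns a set $\Lambda'$ of $3D$ consecutive integers. If the state is sound, $\Lambda\cap\Lambda'$ contains a good scale with probability at least $1-\alpha2^{-T}$. The constant $C_1$ depends only on $C_0$.*

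*Proof.* To *test* a scale $k$, estimate $h(a_k-2^k)$ and $h(b_k+2^k)$ within $1/4$. Answer "down" if the first estimate is below $-3/4$ and the second is above $3/4$. Otherwise answer "up". For a sound state and accurate estimates, two facts hold.

* *If $k$ is not fine, the answer is "down".* Such a $k$ is wide, so $x^*\in J_k$. The two true values are then at most $-1$ and at least $1$.
* *If $k\le\kappa-D$, the answer is "up".* An answer "down" places $x^*$ between the two test points and gives $h(a_k-2^k)<-1/2$. The points are at most $6y2^k$ apart, so (6) yields $2^\kappa<24y2^k\le2^{k+D}$.

Let $M=\lceil|\Lambda|/D\rceil$ and $k_i=\min\Lambda+(i-1)D$ for $1\le i\le M$. Define
$$G=\{i:\ k_i\text{ is fine and }k_i>\kappa-D\}.$$
For a sound state, $G$ is an interval $[i_0,i_1]$. It is nonempty, because it contains the index of the largest $k_i$ not exceeding a given good scale of $\Lambda$. By the two facts, an accurate test of $k_i$ never gives a wrong answer in the sense of Lemma 9.

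Run the strategy of that lemma, with output $\hat\imath$, and let $\Lambda'$ be the set of integers in $[k_{\hat\imath}-D,\ k_{\hat\imath}+2D)$. If $\hat\imath$ is within one of some $i\in G$, then $\max\{k_i,\kappa\}$ is a good scale in $\Lambda\cap\Lambda'$.

We have $Q\le C_2T$, with $C_2$ depending only on $C_0$. Make each estimate at level $\beta/2$, where $\beta=\alpha2^{-C_2-1}$. A test then costs $O(s)$ replications. The probability that more than $T$ of the $Q$ tests are inaccurate is at most $2^Q\beta^T\le\alpha2^{-T}$.

It remains to fit the tests into $\lfloor T/2\rfloor\ge T/3$ stages. In each stage, perform an independent test for every node in the next $\lceil3C_2\rceil$ levels of the strategy's binary decision tree, and then follow the path that the answers select. The selected tests have the same law as in the sequential search. The cost grows by a factor depending only on $C_2$. ∎

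### 5.2 Assembling the Procedure

Let $U=\max\{2,F_r/s\}$ and $n=sU$. Since $F_r\ge s$, we have $F_r\le n\le2F_r$. Let $j\ge1$ be the least integer with $2^jU^{A_j}\ge\sqrt s$, and define
$$y_t=2^tU^{A_t}\quad(0\le t\le j),\qquad\qquad y_t=n^{t-j}y_j\quad(t>j).$$
With $j'=\min\{j,r\}$, the definition of $F_r$ gives $y_r\ge n^{r-j'}(n/s)^{A_{j'}}\ge K$. Let $R\le r$ be the least index with $y_R\ge K$.

We record three facts:
$$n\ge K^{1/q},\qquad R\le\min\{j+q,\ C\ln\ln K\},\qquad C^{-1}3^t\ln U\le\ln y_t\le C3^t\ln U\quad(1\le t\le R). \tag{9}$$
The first follows from (1), because $n\ge s$ and $n\ge K^{1/r}$. It implies $R\le j+q$. For $t=\min\{j,R\}$ we have $2^{A_{t-1}}\le y_{t-1}<K$, which gives the other bound on $R$. The third fact is clear for $t\le j$. For $j<t\le j+q$, it follows from $y_j\le y_t\le y_j^{1+3q}$, which holds because $n=sU\le y_j^3$.

Label the stages $t=R,R-1,\dots,1$ in the order in which they are run. The procedure is as follows.

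1. Start from $\Lambda=\{0,\dots,\lceil\log_2(K+1)\rceil\}$ and $J_k=[0,K]$. This state is sound.
2. In stage $t$, perform a narrowing step with target $y_{t-1}$. Use the level $\gamma_t=\alpha2^{-t}/4$ if $t\le j$, and $\gamma_t=\alpha/(4q)$ if $t>j$.
3. Divide the stages $t\ge2$ into *epochs*. An epoch that begins at stage $T$ lasts $\lfloor T/2\rfloor$ stages, and the first begins at $T=R$. During the epoch, also run the search of Proposition 10, with $y=y_T$, on a frozen copy of the state at its beginning. When the epoch ends, replace the current $\Lambda$ by $\Lambda\cap\Lambda'$. If this set is empty, stop and return $0$.
4. After stage $1$, whose target is $y_0=1$, return the point in Proposition 8(b), projected onto $[0,K]$.

**Theorem 11.** *Under (1), this procedure uses at most $r$ stages and at most $C(F_r+s\ln\ln K)$ replications on every sample path. For every $h\in\mathcal H$, it returns a $\delta$-root with probability at least $1-\alpha$.*

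*Proof.* *Size of the state.* At the start of stage $t$, every window satisfies $|J_k|\le4y_t2^k$. Put $D_t=\lceil\log_2(24y_t)\rceil$, which has order $3^t\ln U$ by (9).

Initially $|\Lambda|\le D_R$. A later epoch beginning at $T$ follows one that began at some $T'\le2T$, so it starts with $|\Lambda|\le3D_{T'}$. In both cases
$$|\Lambda|\le C9^T\ln U\le C3^TD_T,$$
and Proposition 10 applies.

Every stage $t$ of this epoch has $T\le2t$. Stage $1$ is either the only stage or follows an epoch with $T=2$. Hence the size and mass at the start of any stage $t$ satisfy
$$S_t\le C\,81^t\ln U,\qquad\qquad\mu_t+S_t\le Cy_t. \tag{10}$$
For the second bound we used $\mu_R\le2K$, the inequality $\mu_t\le C(y_t+S_{t+1})$ for $t<R$, and $81^t\ln U\le C(\ln y_t)^4\le Cy_t$. These bounds hold whether or not the estimates are accurate.

*Correctness.* Say that a narrowing step or a search *fails* if it begins from a sound state and the relevant conclusion of Proposition 8 or 10 does not hold. The epochs have distinct values of $T$, so the probability of any failure is at most
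$$\sum_{t=1}^R\gamma_t+\sum_{T\ge2}\alpha2^{-T}\le\frac\alpha4+\frac\alpha4+\frac\alpha2=\alpha .$$

Suppose there is no failure. The narrowing steps of an epoch preserve soundness and discard no wide scale. The good scale supplied by the search is therefore still present when the epoch ends, and the state remains sound after the intersection. By induction, stage $1$ begins from a sound state and returns a $\delta$-root.

*Cost.* The searches cost at most $Cs\sum T\le CsR\le Cs\ln\ln K$, since an epoch beginning at $T$ occupies at least $T/3$ stages. For the narrowing steps we sum the three terms of (8), using (10).

For $t\le j$ we have $y_{t-1}<\sqrt s$ and $\sigma^2\ln(1/\gamma_t)\le Cts$. Since $A_t=3A_{t-1}+1$, the first term is at most
$$Cts\,\frac{y_t}{y_{t-1}^3}=8C\,t4^{-t}n .$$
For each of the at most $q$ stages with $t>j$, we have $y_{t-1}\ge\sqrt s$ and $\sigma^2\ln(1/\gamma_t)\le Cs$. The first term is then at most $Cy_t/y_{t-1}=Cn$. Altogether, the first terms sum to at most $Cn$.

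By (9), $y_{t-1}\ge2^{3^t/C}$ for $t\ge2$. The second terms therefore sum to at most
$$Cs(\ln U)^4\sum_{t=1}^R\frac{t\,81^{4t}}{y_{t-1}^2}\le Cs(\ln U)^4\le Cn .$$

The third terms sum to at most $CR\ln K\le CK^{1/q}\le Cn$. Since $n\le2F_r$, the proof is complete. ∎

Normality entered this proof only through (7) and the tail bound for a sample mean. Theorem 11 therefore also holds for independent errors with $Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, even if their distribution depends on the point sampled.

## 6 CONCLUSION

Returning to the original units, we can read (3) as a statement about stages.

**Corollary 12.** *For each $\alpha\in(0,1/4]$ there is a constant $C_\alpha$ with the following property. Suppose that $K\ge16$, $\delta\le\sigma^2/(cm)$ and $C_\alpha\ln\ln K\le\omega\le K$. Then the least number $r^*$ of stages for which $\omega(\sigma/\delta)^2$ replications suffice satisfies*
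$$\log_3\frac{\ln K}{\ln\omega}\ <\ r^*\ <\ \log_3\frac{\ln K}{\ln\omega}+3 .$$

*Proof.* Theorems 5 and 11 with $q=1$ give (3). If $C_\alpha$ is large enough, the condition $K^{1/A_r}\le\omega^2$ is then necessary for the budget to suffice, and $K^{1/A_r}\le\sqrt\omega$ is sufficient. With $X=\ln K/\ln\omega\ge1$, we obtain $A_{r^*}\ge X/2$ and $A_{r^*-1}<2X$. Hence $X<3^{r^*}<15X$. ∎

Table 1 shows the effect of convexity when $r$, $c$, $m$, $\sigma$ and $\alpha$ are fixed and $\delta\to0$.

**Table 1: Exponent of $1/\delta$ in the minimax number of replications.**

| Stages | Convex (exact) | Monotone (lower bound) |
|---|---|---|
| 1 | $3$ | $3$ |
| 2 | $2+1/4$ | $2+1/2$ |
| 3 | $2+1/13$ | $2+1/3$ |
| 4 | $2+1/40$ | $2+1/4$ |
| 5 | $2+1/121$ | $2+1/5$ |

Our procedure is designed to show that the lower bound is attained. Its constants are large, and it samples at many more distinct points than the procedure of Ehrlichman and Henderson. Two cases remain open. When $\alpha\to0$ and $r\to\infty$ together, the $\ln\ln K$ terms in (2) differ by a factor of $\ln(1/\alpha)$. Condition (1) also excludes the nearly noiseless case in which $r$ is unbounded and $s=K^{o(1)}$.
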